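# Instance-optimal extrapolation of the power method for dual quaternion Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much extrapolation can accelerate the power method for a dual quaternion Hermitian matrix. Chen and Zhang proposed Aitken extrapolation for this purpose. We show that, generically, it gains only a factor of order $k^{-2}$ in the dual part after $k$ steps, so the linear rate does not change. We propose a method, SE-PM, that solves a small Hermitian secant equation formed from $m$ matrix–vector products already computed. Suppose that the largest eigenvalue of the standard part is simple and that the standard parts of the iterates span a sufficiently good approximation of its eigenvector. Then both errors of SE-PM are within a constant factor of the local minimax errors over all rules that use the same products. The factor depends only on the norm and the spectral gap. For a strict dominant eigenvalue and an admissible initial vector, the eigenvalue and eigenvector errors are $O(k|\mu_{m+1}/\mu_1|^{2k})$ and $O(k|\mu_{m+1}/\mu_1|^{k})$, where the $\mu_j$ are the standard parts of the eigenvalues in order of decreasing modulus. We also find the optimal rates when subdominant standard parts are repeated. If all iterates are kept, SE-PM attains the Chebyshev rate without spectral information. All results are in exact arithmetic.

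**Keywords.** Dual quaternion Hermitian matrix · Eigenvalue · Power method · Extrapolation · Instance optimality

## 1 Introduction

Eigenpairs of dual quaternion Hermitian matrices are used in formation control [9] and in the synchronization of rigid motions [5, 18]. Qi and Luo [8] proved that such a matrix is unitarily diagonalizable and that its eigenvalues are dual numbers.

Cui and Qi [3] proved that the power method converges linearly to a strict dominant eigenpair. Yang, Qi and Cui [17] extended this to non-Hermitian matrices. Rayleigh quotient iteration [4], Jacobi methods [2] and the algorithm EDDCAM-EA [1] solve linear systems or transform the whole matrix.

Chen and Zhang [1] accelerated the power method without further matrix–vector products. Their algorithm ADCAM-PM applies Aitken's formula to the standard and dual parts separately, and their Theorem 3 states that it converges faster than the power method. That theorem gives no rate. It also leaves open whether the same iterates allow a better approximation.

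For ordinary matrices much is known. Sidi and Bridger [15] and Sidi [13, 14] analyzed extensions of the power method that use a window of iterates. For normal matrices they obtain eigenvalue errors of order $|\mu_{m+1}/\mu_1|^{2k}$. Saad [10] gave Chebyshev bounds for Rayleigh–Ritz approximations. Kuczyński [7] proved near-optimality of a minimal residual method given Krylov information, in the framework of [16]. A related dual computation, the Krylov approximation of Fréchet derivatives, is studied in [6].

The Rayleigh–Ritz procedure does not stay optimal in dual arithmetic. If two subdominant eigenvalues share a standard part, its eigenvector can converge as slowly as that of the power method, even for a long window (Remark 2). We therefore combine an ordinary Ritz step with a symmetric multisecant approximation, a device from quasi-Newton methods [11, 12].

Our contributions are as follows.

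(i) We compute the rate of Aitken extrapolation for a generic matrix. It has the same linear rate as the power method (Proposition 1).

(ii) We propose SE-PM and prove that it is optimal up to a constant on each instance, in the local minimax sense, for both the eigenvalue and the eigenvector (Theorem 1). This assumes that the largest standard eigenvalue is simple and that the standard parts of the data are close enough to its eigenvector. The competing rules may be arbitrary nonlinear maps. The constant does not depend on the dimension or on the number of products. A cheaper least-squares version loses a factor $\sqrt m$.

(iii) Under the hypotheses of [1, Theorem 3], we give explicit rates for every window length. They are optimal when the dominant eigenvalue is simple (Theorem 2). For a growing window we prove a Chebyshev bound that improves as outlying eigenvalues are resolved (Theorem 3).

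The table compares the errors in the generic case, with $q_i=|\mu_{i+1}/\mu_1|$. One Aitken step for the eigenvalue uses three products.

| Method | Eigenvalue error | Eigenvector error |
|---|---|---|
| Power method [3] | order $kq_1^{2k}$ | order $kq_1^{k}$ |
| ADCAM-PM [1] | order $q_1^{2k}/k$ | at least order $q_1^{k}/k$ |
| SE-PM, the same three products | $O(kq_3^{2k})$ | $O(kq_3^{k})$ |
| SE-PM, $m$ products | $O(kq_m^{2k})$ | $O(kq_m^{k})$ |
| Local minimax error, $m$ products | at least order $q_m^{2k}/k^2$ | at least order $q_m^{k}/k$ |

Section 2 fixes the notation and the notion of optimality. Section 3 treats Aitken extrapolation. Section 4 presents SE-PM and proves its optimality, and Section 5 derives its rates. Section 6 concludes.

## 2 Preliminary

### 2.1 Dual quaternion Hermitian matrices

Let $\mathbb Q$ denote the quaternions and let $\hat{\mathbb Q}=\{p+p'\varepsilon: p,p'\in\mathbb Q\}$, where $\varepsilon$ is central and $\varepsilon^2=0$. We call $p$ the standard part and $p'$ the dual part. If both are real, $p+p'\varepsilon$ is a dual number. Scalars multiply vectors on the right. The set of $n\times n$ dual quaternion Hermitian matrices is $\hat{\mathbb H}^n$, and $n\ge2$ throughout.

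For a matrix, vector or scalar $\hat M=M_0+M_1\varepsilon$, put
$$\|\hat M\|=\|M_0\|+\|M_1\|,\qquad \|\hat M\|_{F^R}=\big(\|M_0\|_F^2+\|M_1\|_F^2\big)^{1/2},$$
where $\|M_i\|$ is the spectral norm. The first norm is submultiplicative. For vectors the second is written $\|\cdot\|_{2^R}$. If $\hat x$ has a nonzero standard part, $\|\hat x\|_2$ denotes the dual number $\sqrt{\hat x^*\hat x}$.

By [8], every $\hat Q=A+B\varepsilon\in\hat{\mathbb H}^n$ has orthonormal eigenvectors $\hat u_1,\dots,\hat u_n$ with dual number eigenvalues $\hat\lambda_j=\mu_j+\eta_j\varepsilon$. The $\mu_j$ are the eigenvalues of $A$. The $\eta_j$ with a common standard part are the eigenvalues of the compression of $B$ to the corresponding eigenspace of $A$.

Let $\mathcal C(\Lambda,\gamma)$ be the set of $\hat Q\in\hat{\mathbb H}^n$ with $\|\hat Q\|\le\Lambda$ such that the largest eigenvalue $\mu$ of $A$ is simple and at distance at least $\gamma>0$ from the others. For such a matrix let $u$ be a unit eigenvector of $A$ for $\mu$, and put
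$$\eta=u^*Bu,\quad u'=(\mu I-A)^+Bu,\quad \hat\lambda=\mu+\eta\varepsilon,\quad \hat u=u+u'\varepsilon .$$
Then $(\hat\lambda,\hat u)$ is the largest eigenpair of $\hat Q$, and $u^*u'=0$. Write
$$\hat Z=\hat u\hat u^*,\qquad \hat\Pi=I-\hat Z,\qquad \Pi=I-uu^*.$$
The matrix $\hat U=I+(u'u^*-uu'^*)\varepsilon$ is unitary and maps $u$ to $\hat u$. Since $(\mu I-A)u'=\Pi Bu$, it satisfies
$$\hat U^*\hat Q\hat U=\hat\lambda uu^*+\Pi\hat Q\Pi. \tag{1}$$
The norms of $\hat u$, $\hat U$ and $\hat\Pi$ are bounded in terms of $\Lambda$ and $\gamma$.

### 2.2 The power method and extrapolation rules

The power method starts from a unit vector $\hat v^{(0)}$ and computes
$$\hat v^{(k+1)}=\frac{\hat Q\hat v^{(k)}}{\|\hat Q\hat v^{(k)}\|_2},\qquad \hat\lambda^{(k)}=(\hat v^{(k)})^*\hat Q\hat v^{(k)}.$$
Write $\hat v^{(0)}=\sum_j\hat u_j\hat\alpha_j$ with $\hat\alpha_j=a_j+b_j\varepsilon$, and let $x$ be the standard part of $\hat v^{(0)}$. We use the following hypothesis.

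**(H)** The number $\mu=\max_j\mu_j$ is positive. All eigenvalues with standard part $\mu$ equal one dual number $\hat\lambda$, and $a_j\ne0$ for at least one of them.

The hypotheses of [1, Theorem 3] are a strict dominant eigenvalue and an initial vector that is *admissible*, meaning that $a_j\neq0$ for one of its eigenvectors. Strict dominance means that all eigenvalues with maximal $|\mu_j|$ coincide. Under these hypotheses (H) holds for $\hat Q$ or for $-\hat Q$. The correct sign is that of the standard part of $\hat\lambda^{(k)}$ for large $k$.

A multiple $\hat\lambda$ causes no difficulty in upper bounds. Put $\hat P=\sum_{\mu_j=\mu}\hat u_j\hat u_j^*$ and $\hat u_*=\hat P\hat v^{(0)}/\|\hat P\hat v^{(0)}\|_2$. The matrix
$$\hat Q-\hat\lambda(\hat P-\hat u_*\hat u_*^*) \tag{2}$$
has the same power iterates and products as $\hat Q$. It lies in some $\mathcal C(\Lambda,\gamma)$, and its largest eigenpair is $(\hat\lambda,\hat u_*)$. In this case we set $\hat Z=\hat u_*\hat u_*^*$.

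We measure the error of a unit vector $\hat w$ by $\|\hat w\hat w^*-\hat Z\|$. When this error tends to zero, the normalization of $\hat w\hat w^*\hat v^{(0)}$ converges at the same rate to $\hat u_*$, the limit vector considered in [1].

An *extrapolation rule* is any map from a pair $(\hat V,\hat Q\hat V)$, with $\hat V=X+Y\varepsilon\in\hat{\mathbb Q}^{n\times m}$, to estimates of $\hat\lambda$ and $\hat Z$. For the power method we take the window
$$\hat V=[\hat v^{(k)},\dots,\hat v^{(k+m-1)}]. \tag{3}$$
Put
$$\mathcal N=\{\hat E\in\hat{\mathbb H}^n:\hat E\hat V=0\}.$$
A rule gives the same output for $\hat Q$ and for $\hat Q+\hat E$ when $\hat E\in\mathcal N$.

**Definition 1.** For $\hat Q\in\mathcal C(\Lambda,\gamma)$ and $0<\delta\le\gamma/4$, the *local minimax errors* are
$$R_{\rm val}(\delta)=\inf_{\hat\kappa}\ \sup_{\hat E\in\mathcal N,\ \|\hat E\|\le\delta}\|\hat\kappa-\hat\lambda(\hat Q+\hat E)\|,\qquad
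R_{\rm vec}(\delta)=\inf_{\hat K}\ \sup_{\hat E\in\mathcal N,\ \|\hat E\|\le\delta}\|\hat K-\hat Z(\hat Q+\hat E)\|.$$

A rule may be exact on one matrix by accident. It cannot guarantee errors below these values, even if it is told $\hat Q$ to within $\delta$.

The symbols $c$ and $C$ denote positive constants that may change from line to line. In Sections 4 and 5.2 they, and the constants in $O(\cdot)$, depend only on $\Lambda$ and $\gamma$. In Sections 3 and 5.1 they may depend on $\hat Q$, $\hat v^{(0)}$ and $m$, but not on $k$.

## 3 The Rate of Aitken Extrapolation

Aitken's formula replaces $s_k$ by $s_k-(s_{k+1}-s_k)^2/(s_{k+2}-2s_{k+1}+s_k)$. ADCAM-PM applies it to both parts of $\hat\lambda^{(k)}$ and to the complex coordinates of both parts of $\hat v^{(k)}$. The analysis in [1] treats the coefficient of the leading exponential in the dual part as a constant. That coefficient is in fact affine in $k$, and this determines the rate.

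**Proposition 1.** *Suppose that $\mu_1>|\mu_2|>0$, that $|\mu_2|>|\mu_j|$ for $j\ge3$, that $a_1a_2\ne0$, and that $\beta=\eta_2/\mu_2-\eta_1/\mu_1\neq0$. Put $q=\mu_2/\mu_1$ and $b=2\beta(\mu_2-\mu_1)|a_2/a_1|^2$. The errors in the dual parts of $\hat\lambda^{(k)}$ and of its Aitken transform are, respectively,*
$$bkq^{2k}\,(1+O(1/k))\qquad\text{and}\qquad -\frac{b\,q^{2k+4}}{(1-q^2)^2k}\,(1+O(1/k)).$$
*The Aitken transform of $\hat v^{(k)}$ has error at least $c|q|^k/k$ for large $k$.*

*Proof.* Consider a complex sequence with error $e_k=(a+bk)r^k+O(\vartheta^k)$, where $b\ne0$, $r$ is real and $\vartheta<|r|<1$. Its Aitken transform has error
$$\frac{e_ke_{k+2}-e_{k+1}^2}{e_{k+2}-2e_{k+1}+e_k}
=\frac{-b^2r^{2k+2}+O(k|r|^k\vartheta^k)}{(1-r)^2bkr^k+O(|r|^k)}
=-\frac{b\,r^{k+2}}{(1-r)^2k}(1+O(1/k)). \tag{4}$$

We have $(\hat\lambda_2/\hat\lambda_1)^k=q^k(1+k\beta\varepsilon)$. Hence, for some $\vartheta<q^2$,
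$$\hat\lambda^{(k)}=\frac{\sum_j\hat\lambda_j^{2k+1}\hat\alpha_j^*\hat\alpha_j}{\sum_j\hat\lambda_j^{2k}\hat\alpha_j^*\hat\alpha_j}
=\hat\lambda_1+(\hat\lambda_2-\hat\lambda_1)\frac{\hat\alpha_2^*\hat\alpha_2}{\hat\alpha_1^*\hat\alpha_1}q^{2k}(1+2k\beta\varepsilon)+O(\vartheta^k).$$
The eigenvalue statements follow from (4) with $r=q^2$.

Similarly, for some $\vartheta<|q|$,
$$\hat v^{(k)}=\big(\hat u_1\hat\alpha_1+\hat u_2\hat\alpha_2q^k(1+k\beta\varepsilon)\big)(\hat\alpha_1^*\hat\alpha_1)^{-1/2}+O(\vartheta^k).$$
The coefficient of $kq^k$ in the dual part is a nonzero vector. Apply (4) with $r=q$ to one of its nonzero coordinates. ∎

## 4 Secant Equation Based Extrapolation

In this section $\hat Q\in\mathcal C(\Lambda,\gamma)$, and $\hat V=X+Y\varepsilon$ is arbitrary. Let $\mathcal W=\hat V\hat{\mathbb Q}^{m}$. Let $h$ be the component of $u$ orthogonal to the range of $X$. Define
$$d_0=\|h\|,\qquad d=\min_{\hat x\in\mathcal W}\|\hat u-\hat x\|_{2^R},\qquad L=\max_{\hat E\in\mathcal N,\ \|\hat E\|\le1}\|\hat u^*\hat E\hat u\|.$$
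These numbers do not depend on the choice of $u$, and $d_0\le d\le C$. We shall see that $d$ and $L$ are the sizes of the unavoidable errors. We first describe how $\mathcal N$ acts on $\hat u$.

**Lemma 1.** *Suppose that $d_0\le1/2$.*

(i) *If $\hat E=E_0+E_1\varepsilon\in\mathcal N$, then $\|E_0u\|\le d_0\|\hat E\|$ and $\|\hat E\hat u\|\le\sqrt2\,d\,\|\hat E\|$.*

(ii) *We have $d_0^2\le L\le Cd_0d$.*

(iii) *If $d>0$, there is $\hat z=z_0+z_1\varepsilon$ with $\|\hat z\|_{2^R}=1$, $\hat z^*\hat V=0$ and $\hat z^*\hat u=\zeta+d\varepsilon$, where $|\zeta|\le d_0\|z_0\|$.*

(iv) *There is $\hat E\in\mathcal N$ with $\|\hat E\|\le1$ and $\|\hat\Pi\hat E\hat u\|\ge cd$.*

*Proof.* (i) The equation $\hat E\hat V=0$ means that $E_0X=0$ and $E_0Y+E_1X=0$. Thus $E_0u=E_0h$, and $\hat E\hat u=\hat E(\hat u-\hat x)$ for every $\hat x\in\mathcal W$.

(ii) If $d_0>0$, the matrix $\hat E_h=\varepsilon hh^*/d_0^2$ lies in $\mathcal N$, has norm one, and satisfies $\hat E_h\hat u=\varepsilon h$. Since $u^*h=d_0^2$, this gives $L\ge d_0^2$.

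For the upper bound let $\hat E\in\mathcal N$. Then $X^*E_1X=-X^*E_0Y=0$, so $(u-h)^*E_1(u-h)=0$. It follows that
$$\hat u^*\hat E\hat u=h^*E_0h+\big(2\operatorname{Re}h^*(E_1u+E_0u')-h^*E_1h\big)\varepsilon .$$
The vector $E_1u+E_0u'$ is the dual part of $\hat E\hat u$, so (i) gives the bound.

(iii) Regard $\mathcal W$ as a quaternion subspace of $\mathbb Q^n\times\mathbb Q^n$. Let $e_0+e_1\varepsilon$ be the component of $\hat u$ orthogonal to it, and put $\hat z=(e_1+e_0\varepsilon)/d$.

If $\hat x=x_0+x_1\varepsilon\in\mathcal W$, then also $x_0\varepsilon\in\mathcal W$. Hence $e_0^*x_0+e_1^*x_1=0$ and $e_1^*x_0=0$. These two equations say that $\hat z^*\hat x=0$.

The dual part of $\hat z^*\hat u$ is $(e_0^*u+e_1^*u')/d=d$. Its standard part is $\zeta=z_0^*u=z_0^*h$.

(iv) We may assume $d>0$. Let $D$ be the maximum of $\|\hat\Pi\hat E\hat u\|$ over the unit ball of $\mathcal N$. Using $\hat E_h$ when $d_0>0$, we obtain $D\ge\|\Pi h\|\ge d_0/2$.

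If $z_0=0$, then $z_1^*X=0$ and $d=z_1^*h\le d_0$, which finishes the proof. Otherwise take $\hat E=\hat z\hat z^*/\|z_0\|\in\mathcal N$. Then $\|\hat E\|\le3$ and
$$\hat E\hat u=\frac{z_0}{\|z_0\|}\,d\,\varepsilon+\frac{\hat z\zeta}{\|z_0\|}.$$
Since $\|\Pi z_0\|^2=\|z_0\|^2-|\zeta|^2\ge\frac34\|z_0\|^2$, we get $3D\ge d/2-Cd_0$. Together with $D\ge d_0/2$ this gives $D\ge cd$. ∎

We now describe the method. Let $(\theta,y)$ be the largest Ritz pair of $A$ on the range of $X$, and consider
$$\hat M=\theta I+yy^*-\hat Q .$$
The rank-one term makes $\hat M$ well conditioned. We will show that the dual part of $\hat M^{-1}y$ is close to $u'+\eta u$, so it contains the dual parts of both the eigenvector and the eigenvalue. The inverse is unknown, but we know that it is Hermitian and maps the computable matrix $\hat M\hat V$ to $\hat V$. The algorithm replaces it by the smallest matrix with these two properties.

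**Algorithm 1 (SE-PM).**

*Input:* $\hat V=X+Y\varepsilon$ and $\hat Q\hat V$. *Output:* $\hat\kappa$ and a unit vector $\hat w$.

1. Find a unit vector $y$ in the range of $X$ that maximizes $y^*Ay$, and let $\theta$ be the maximum. The product $AX$ is the standard part of $\hat Q\hat V$.
2. Form $\hat S=(\theta I+yy^*)\hat V-\hat Q\hat V$.
3. Among all $\hat H=H_0+H_1\varepsilon\in\hat{\mathbb H}^n$ with $\hat H\hat S=\hat V$, choose one that minimizes $\|\hat H\|$ (*spectral version*) or $\|\hat H\|_{F^R}$ (*least-squares version*).
4. Return $\hat\kappa=\theta+(y^*H_1y)\varepsilon$ and $\hat w=y+(I-yy^*)H_1y\,\varepsilon$.

Let $\mathcal S$ be the span of the standard and dual parts of the columns of $\hat V$ and $\hat Q\hat V$, so that $\dim\mathcal S\le4m$. Compression to $\mathcal S$ preserves the constraint in Step 3 and increases neither norm. Step 3 is therefore a semidefinite program, or a linear least-norm problem, whose size depends only on $m$. The remaining work is $O(nm^2)$, and no further product with $\hat Q$ is needed.

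The following theorem is our main result.

**Theorem 1.** *There are $c,C>0$, depending only on $\Lambda$ and $\gamma$, with the following property. Let $\hat Q\in\mathcal C(\Lambda,\gamma)$, and let $\hat V\in\hat{\mathbb Q}^{n\times m}$ satisfy $d_0\le c$. Put $\Gamma=1$ for the spectral version and $\Gamma=\sqrt m$ for the least-squares version.*

(i) *Step 3 is feasible, and*
$$\|\hat\kappa-\hat\lambda\|\le C\Gamma L,\qquad \|\hat w\hat w^*-\hat Z\|\le C\Gamma d .$$
*In particular, $\|\hat\kappa-\hat\lambda\|=O(\Gamma d_0d)$.*

(ii) *For $0<\delta\le c$,*
$$R_{\rm val}(\delta)\ge c\,\delta L,\qquad R_{\rm vec}(\delta)\ge c\,\delta d .$$

*Consequently, each error of SE-PM is at most $C\Gamma/(c\delta)$ times the corresponding local minimax error.*

*Proof.* (i) We write $O[s,t]$ for a dual quantity whose standard part is $O(s)$ and whose dual part is $O(t)$.

*The Ritz pair.* Since $(\mu I-A)u=0$, the trial vector $u-h$ gives
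$$\gamma\|\Pi y\|^2\le\mu-\theta\le\frac{h^*(\mu I-A)h}{1-d_0^2}\le Cd_0^2 .$$
Choose $u$ so that $y^*u\ge0$. Then $y-u=O(d_0)$. Because $u^*u'=0$,
$$\hat a:=y^*\hat u=1+O[d_0^2,d_0].$$

The standard part of $\hat M$ is $\mu I-A+uu^*+O(d_0)$, and $\mu I-A+uu^*\ge\min(\gamma,1)I$. For small $c$, the inverse $\hat G=\hat M^{-1}$ therefore exists and $\|\hat G\|\le C$.

The matrix $\hat G$ is feasible in Step 3. So is its compression to $\mathcal S$, whose $F^R$-norm is $O(\sqrt m)$. In both versions we obtain $\|\hat H\|\le C\Gamma$.

*The exact inverse.* Put $\hat g=\hat Gy$ and $\hat\Delta=\theta-\hat\lambda=-\eta\varepsilon+O(d_0^2)$. From $\hat M\hat u=\hat u\hat\Delta+y\hat a$ we get
$$\hat g\hat a=\hat u-\hat G\hat u\hat\Delta. \tag{5}$$
Let $G$ be the standard part of $\hat G$. The standard part of (5) gives $Gy=u+O(d_0^2)$, and hence $Gu=u+O(d_0)$. Substituting this into (5) gives
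$$\hat g=\hat u(1+\eta\varepsilon)+\hat f,\qquad \hat f=O[d_0^2,d_0]. \tag{6}$$

Next multiply (5) on the left by $y^*$. This gives $y^*\hat g=1-\hat g^*\hat u\,\hat\Delta\,\hat a^{-1}$. Both $\hat g^*\hat u$ and $\hat a^{-1}$ are bounded and have standard part $1+O(d_0^2)$. Therefore
$$y^*\hat g=1+\eta\varepsilon+O(d_0^2). \tag{7}$$

*The secant approximation.* Put $\hat E=\hat M(\hat H-\hat G)\hat M$. This matrix is Hermitian and $\|\hat E\|\le C\Gamma$. Moreover $\hat E\hat V=\hat M(\hat H\hat S-\hat V)=0$, so $\hat E\in\mathcal N$. Since $\hat H=\hat G+\hat G\hat E\hat G$,
$$\hat Hy=\hat g+\hat G\hat E\hat g,\qquad y^*\hat Hy=y^*\hat g+\hat g^*\hat E\hat g. \tag{8}$$

By Lemma 1(i), $\hat E\hat u=O[\Gamma d_0,\Gamma d]$. With (6), this gives $\hat E\hat g=O(\Gamma d)$. It also shows that $\hat f^*\hat E\hat u$ and $\hat f^*\hat E\hat f$ are $O(\Gamma d_0^2)$. Since $d_0^2\le L$,
$$\hat g^*\hat E\hat g=(1+\eta\varepsilon)^2\,\hat u^*\hat E\hat u+O(\Gamma d_0^2)=O(\Gamma L).$$

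Taking dual parts in (8), and using (6) and (7), we find
$$y^*H_1y=\eta+O(\Gamma L),\qquad H_1y=u'+\eta u+O(\Gamma d).$$
The first estimate and $\mu-\theta=O(L)$ prove the eigenvalue bound. The second gives $(I-yy^*)H_1y=u'+O(\Gamma d)$. Together with $y=u+O(d_0)$, this proves the eigenvector bound.

(ii) Fix $\hat E\in\mathcal N$ with $\|\hat E\|\le1$. For small $\delta$, the matrix $\hat Q+\delta\hat E$ lies in $\mathcal C(\Lambda+1,\gamma/2)$. Let $\hat\lambda_\delta$ and $\hat Z_\delta$ be its largest eigenvalue and the associated projector. The standard part of its eigenvector is within $O(\delta)$ of $u$ up to a unit factor. We may thus scale the eigenvector as
$$\hat x=\hat u+\hat r,\qquad \hat u^*\hat r=0,\qquad \|\hat x\|\le C .$$

On the range of $\Pi$, the standard part of $\hat\lambda_\delta I-\Pi\hat Q\Pi$ is at least $3\gamma/4$. By (1), there is a Hermitian $\hat R$ with $\|\hat R\|\le C$ and $\hat R(\hat\lambda_\delta I-\hat Q)=\hat\Pi$.

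The eigenvalue equation reads $(\hat\lambda_\delta I-\hat Q)\hat x=\delta\hat E\hat x$. Multiplying it by $\hat R$ gives $\hat x=\hat u+\delta\hat R\hat E\hat x$. For small $\delta$ the Neumann series converges, and
$$\hat E\hat x=(\hat E+\delta\hat E')\hat u,\qquad \hat E'=\sum_{j\ge1}\delta^{j-1}\hat E(\hat R\hat E)^j .$$
Every term of $\hat E'$ is Hermitian and annihilates $\hat V$. Hence $\hat E'\in\mathcal N$ and $\|\hat E'\|\le C$.

Multiplying the eigenvalue equation by $\hat u^*$ and by $\hat\Pi$, and using the definition of $L$ and Lemma 1(i), we obtain
$$\|\hat\lambda_\delta-\hat\lambda\|\ge\delta\|\hat u^*\hat E\hat u\|-C\delta^2L,\qquad
C\|\hat r\|\ge\delta\|\hat\Pi\hat E\hat u\|-C\delta^2d .$$
Also $\hat r=\hat\Pi(\hat Z_\delta-\hat Z)\hat u\,(\hat x^*\hat x)$, so $\|\hat r\|\le C\|\hat Z_\delta-\hat Z\|$.

If $\hat E$ attains $L$, we get $\|\hat\lambda_\delta-\hat\lambda\|\ge\delta L/2$ for small $\delta$. If $\hat E$ is given by Lemma 1(iv), we get $\|\hat Z_\delta-\hat Z\|\ge c\delta d$. Any single estimate is wrong by at least half of the relevant distance for one of $\hat Q$ and $\hat Q+\delta\hat E$. ∎

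**Remark 1.** No rule based on one power sequence can handle all matrices for which $\mu$ is a multiple eigenvalue of $A$. Take a unit vector $s$ in that eigenspace with $s^*x=0$. Then $s^*A^ix=0$ for all $i$, so $\hat Q+\tau ss^*\varepsilon$ has the same power sequence for every real $\tau$. The dual part of its largest eigenvalue is at least $s^*Bs+\tau$. A condition such as (H) is therefore needed.

## 5 Convergence Rates for the Power Method

Theorem 1 reduces the convergence analysis to estimates of $d_0$, $d$ and $L$.

### 5.1 A window of fixed length

Assume (H). For each standard part $\xi\ne\mu$, let $J_\xi=\{j:\mu_j=\xi\}$. Give $\xi$ the *weight*

- $0$, if $\hat\alpha_j=0$ for all $j\in J_\xi$;
- $2$, if there are $i,j\in J_\xi$ with $a_ia_j\ne0$ and $\eta_i\ne\eta_j$;
- $1$, otherwise.

Let $\nu_1\ge\nu_2\ge\cdots$ list the ratios $|\xi|/\mu$, each repeated according to the weight of $\xi$. Let $\rho_1\ge\rho_2\ge\cdots$ list $|\xi|/\mu$ once for each $\xi\ne\mu$ such that $a_j\ne0$ for some $j\in J_\xi$. Extend both lists by zeros. Then $\rho_m\le\nu_m$.

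Suppose that $\hat\lambda$ is strictly dominant and that $\mu=\mu_1\ge|\mu_2|\ge|\mu_3|\ge\cdots$, with $\mu_j=0$ for $j>n$. A weight never exceeds $|J_\xi|$, so
$$\rho_m\le\nu_m\le|\mu_{m+1}/\mu_1|\qquad\text{and}\qquad \nu_m<1. \tag{9}$$
If the standard parts are distinct and all $a_j\neq0$, then $\rho_m=\nu_m=|\mu_{m+1}/\mu_1|$.

**Lemma 2.** *Assume (H), let $\mu$ be simple, and let $\nu_m<1$. For the window (3) and all large $k$,*
$$d_0\le C\rho_m^k,\qquad c\,\nu_m^k/k\le d\le Ck\,\nu_m^k,\qquad L\ge c\,\rho_m^kd/k .$$

*Proof.* Take $\hat u_1=\hat u$. The elements of $\mathcal W$ are the vectors
$$\sum_j\hat u_j\hat\alpha_j\hat\varphi(\hat\lambda_j),\qquad \hat\varphi(t)=t^k\hat p(t), \tag{10}$$
where $\hat p$ is a polynomial of degree less than $m$ with coefficients in $\hat{\mathbb Q}$.

*Upper bounds.* If $\xi$ has weight two, $(t-\xi)^2$ vanishes at $\hat\lambda_j$ for all $j\in J_\xi$. If $\xi$ has weight one, the indices $j\in J_\xi$ with $a_j\ne0$ share one value $\eta_\xi$ of $\eta_j$; put $\eta_\xi=0$ if there are none. Then $\hat\alpha_j(\hat\lambda_j-\xi-\eta_\xi\varepsilon)=0$ for all $j\in J_\xi$.

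Let $\hat p$ be the product of the linear factors belonging to the first $m-1$ entries of the $\nu$-list, omitting the appended zeros. Scale it so that the coefficient of $\hat u_1$ in (10) is one. Every other nonzero term has $|\mu_j|\le\mu\nu_m$ and is $O(k\nu_m^k)$ for $k\ge2$. This bounds $d$. The same argument for the standard parts, with factors $t-\xi$ from the $\rho$-list, gives $d_0\le C\rho_m^k$.

*Lower bound for $d$.* Assume $\nu_m>0$, and let (10) be the best approximation to $\hat u$. Write $\hat\varphi=\varphi_0+\varphi_1\varepsilon$ and $\varphi_0=t^kp_0$. Then
$$\hat\varphi(\hat\lambda_j)=\varphi_0(\mu_j)+\big(\varphi_1(\mu_j)+\eta_j\varphi_0'(\mu_j)\big)\varepsilon. \tag{11}$$
Since $d\to0$, we have $|\varphi_0(\mu)|\ge c$. For $j\ne1$ we have $\hat\alpha_j\hat\varphi(\hat\lambda_j)=O(d)$.

If $\xi$ has positive weight, this gives $\varphi_0(\xi)=O(d)$. One uses the standard part if some $a_j\neq0$, and the dual part otherwise. If $\xi$ has weight two, subtracting (11) for two indices with $a_ia_j\ne0$ and $\eta_i\ne\eta_j$ also gives $\varphi_0'(\xi)=O(d)$.

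The first $m$ entries of the $\nu$-list thus provide $m$ Hermite interpolation data for $p_0$. They have the form $p_0(\xi)$ or $p_0'(\xi)$, and each is $O(kd(\mu\nu_m)^{-k})$. The nodes do not depend on $k$, and $\deg p_0<m$. Hence
$$c\le\mu^k|p_0(\mu)|\le Ckd\,\nu_m^{-k}.$$

*Lower bound for $L$.* Assume $\rho_m>0$. Put $\xi_0=\mu$, and let $\xi_1,\dots,\xi_m$ give the first $m$ entries of the $\rho$-list. Choose $j_i$ with $\mu_{j_i}=\xi_i$ and $a_{j_i}\ne0$, and write $\hat\ell_i=\hat\lambda_{j_i}$. Define
$$\hat\beta_i=\frac{(\hat\ell_m/\hat\ell_i)^k}{\prod_{r\ne i}(\hat\ell_i-\hat\ell_r)},\qquad
\hat s=\sum_{i=0}^m\hat u_{j_i}(\hat\alpha_{j_i}^*)^{-1}\hat\beta_i. \tag{12}$$
A divided difference on $m+1$ nodes annihilates polynomials of degree less than $m$. Therefore
$$\hat s^*\hat Q^j\hat v^{(0)}=\sum_i\hat\beta_i\hat\ell_i^{\,j}=0\qquad(k\le j<k+m),$$
that is, $\hat s^*\hat V=0$.

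Since $|\xi_i|\ge|\xi_m|$, the standard part $s$ of $\hat s$ is bounded and $\|\hat s\|\le Ck$. Moreover $\hat s^*\hat u=\sigma_0+\sigma_1\varepsilon$, where
$$c\rho_m^k\le|\sigma_0|\le C\rho_m^k,\qquad |\sigma_1|\le Ck\rho_m^k .$$
As $\sigma_0=s^*h$, it follows that $\rho_m^k\le Cd_0$. In particular $d>0$.

Multiply $\hat s$ by a unit quaternion so that $\sigma_0>0$, and take $\hat z$ from Lemma 1(iii). The matrix $\hat E=\hat s\hat z^*+\hat z\hat s^*$ lies in $\mathcal N$ and has norm $O(k)$. The dual part of $\hat u^*\hat E\hat u$ is $2\sigma_0d+2\operatorname{Re}(\sigma_1^*\zeta)$. Consequently
$$c\rho_m^kd\le CkL+Ckd_0^2\le CkL,$$
where the last step uses Lemma 1(ii). ∎

The next theorem strengthens [1, Theorem 3]. By (9), it applies for every $m$ under the hypotheses made there.

**Theorem 2.** *Assume (H), fix $m\ge1$, and suppose that $\nu_m<1$. Apply either version of SE-PM to the window (3). As $k\to\infty$,*
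$$\|\hat\kappa-\hat\lambda\|=O\big(k(\rho_m\nu_m)^k\big),\qquad \|\hat w\hat w^*-\hat Z\|=O\big(k\nu_m^k\big).$$
*If $\mu$ is simple, then for all sufficiently small $\delta$ and all large $k$,*
$$R_{\rm val}(\delta)\ge c\,\delta\,(\rho_m\nu_m)^k/k^2,\qquad R_{\rm vec}(\delta)\ge c\,\delta\,\nu_m^k/k .$$

*Proof.* For the upper bounds, pass to the matrix (2). This changes neither the data nor the two lists, and makes $\mu$ simple. By Lemma 2, $d_0\to0$, so Theorem 1 applies for large $k$. Insert the estimates of Lemma 2 into Theorem 1. ∎

The condition $\nu_m<1$ also allows $-\mu$ to be a standard eigenvalue, provided the window is long enough. The plain power method need not converge in that case.

Definition 1 concerns rules that see only the window. When $\rho_m=\nu_m$, as in the generic case, the rates remain optimal for rules that also know $k$ and approximately know the initial vector.

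**Proposition 2.** *Under the hypotheses of Lemma 2, suppose that $\rho_m>0$. For each large $k$ there are $\hat Q'=\hat Q+O(k^{-2})$ in $\hat{\mathbb H}^n$ and a unit vector $\hat v'=\hat v^{(0)}+O(k^{-1})$ that produce the same power iterates at steps $k,\dots,k+m$ and the same products in (3), while*
$$\|\hat\lambda(\hat Q')-\hat\lambda\|\ge c\rho_m^{2k}/k^2,\qquad \|\hat Z(\hat Q')-\hat Z\|\ge c\rho_m^k/k^2 .$$

*Proof.* Let $s$ be the standard part of (12), and let $\tau=k^{-2}$. Put
$$\hat Q'=\hat Q+\tau ss^*\varepsilon,\qquad z=-\tau\sum_{i=0}^{k-1}A^{-1-i}s\,(s^*A^ix).$$
The inverse is taken on the eigenspaces of $\xi_0,\dots,\xi_m$. By (12), $s^*A^ix=O(|\xi_m|^i)$ and $A^{-1-i}s=O(|\xi_m|^{-i})$ for $0\le i<k$. Hence $z=O(1/k)$.

We have $s^*A^ix=0$ for $k\le i<k+m$. For $k\le j\le k+m$ it follows that
$$\hat Q'^j(\hat v^{(0)}+z\varepsilon)-\hat Q^j\hat v^{(0)}=\Big(A^jz+\tau\sum_{i<j}A^{j-1-i}s\,(s^*A^ix)\Big)\varepsilon=0 .$$
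Let $\hat v'$ be the normalization of $\hat v^{(0)}+z\varepsilon$. The iterates and products then agree as claimed.

Passing to $\hat Q'$ changes $\eta$ by $\tau|s^*u|^2$ and changes $u'$ by $\tau(\mu I-A)^+s\,(s^*u)$. Finally, $|s^*u|\ge c\rho_m^k$, and $\|\Pi s\|\ge c$ because of the term $i=m$ in (12). ∎

**Remark 2.** Rayleigh–Ritz extraction in dual arithmetic does not attain these rates in general. In the setting of Lemma 2, suppose that $m\ge3$, that $1>\rho_1>\cdots>\rho_m>0$, that $\xi_1$ has weight two, and that $\nu_m<\rho_1$. A dual Ritz vector lies in $\mathcal W$, and its standard part is the ordinary Ritz vector $u+O(\rho_m^k)$.

Write any such vector in the form (10), with $\varphi_0=(t/\mu)^kp(t)$. Then $|p(\mu)|$ tends to a positive limit, and $p(\xi_i)=O((\rho_m/\rho_i)^k)$ for $1\le i<m$. Up to exponentially small terms, $p$ is therefore a multiple of $\prod_{1\le i<m}(t-\xi_i)$. This gives $|\varphi_0'(\xi_1)|\ge c\rho_1^k$. By (11), the vector is at distance at least $c\rho_1^k$ from every multiple of $\hat u$. This is the linear rate of the power method, whereas SE-PM has error $O(k\nu_m^k)$.

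### 5.2 The full window

We now keep all iterates, so that $\hat V=[\hat v^{(0)},\dots,\hat v^{(m-1)}]$. Let $T_N$ and $U_N$ be the Chebyshev polynomials of the first and second kind. The proof below adapts the classical argument of [10] to include the dual part.

**Theorem 3.** *Let $\hat Q\in\mathcal C(\Lambda,\gamma)$ with $\mu>0$, and let $\omega=|u^*x|>0$. Let $\xi_-<\xi_+\le\mu-\gamma$ be such that $[\xi_-,\xi_+]$ contains all eigenvalues of $A$ except $\mu$ and $l$ others. For $N=m-1-2l\ge0$ put*
$$\chi=\frac{2\mu-\xi_--\xi_+}{\xi_+-\xi_-},\qquad
\Theta=C^{l+1}\Big(1+\frac1{\xi_+-\xi_-}\Big)\frac{\|\hat v^{(0)}\|^2}{\omega^2}\,\frac{m^3}{T_N(\chi)} .$$
*Then $d\le\Theta$. If $\Theta\le c$, SE-PM has eigenvalue error $O(\Gamma\Theta^2)$ and eigenvector error $O(\Gamma\Theta)$.*

*Proof.* Let $K$ and $K'$ be Hermitian with $\|K\|\le1$. The three-term recurrence shows that, for $N\geq1$, the dual part of $T_N(K+K'\varepsilon)$ is
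$$U_{N-1}(K)K'+2\sum_{j=1}^{N-1}U_{N-1-j}(K)K'T_j(K).$$
Since $\|U_j(K)\|\le j+1$, its norm is at most $N^2\|K'\|$.

Let $t_1,\dots,t_l$ be the exceptional eigenvalues, and put
$$r(t)=\prod_{i=1}^l\frac{t-t_i}{\mu-t_i},\qquad \psi(t)=T_N\Big(\frac{2t-\xi_--\xi_+}{\xi_+-\xi_-}\Big),\qquad p=\frac{r^2\psi}{T_N(\chi)} .$$
Then $\deg p=m-1$ and $p(\mu)=1$. All roots of $p$ are at most $\mu-\gamma$, so $|p'(\mu)|\le m/\gamma$.

Let $\hat D=D_0+D_1\varepsilon$ be the restriction of $\Pi\hat Q\Pi$ to the range of $\Pi$. Let $F$ be the spectral projector of $D_0$ for $[\xi_-,\xi_+]$. We have $\|r(\hat D)\|\le C^l$ and $r(D_0)=Fr(D_0)=r(D_0)F$.

Expand $r(\hat D)\psi(\hat D)r(\hat D)$ into its standard and dual parts. The matrix $\psi(D_0)$ always stands next to a factor $F$, and $\|\psi(D_0)F\|\le1$. The dual part of $\psi(\hat D)$ appears only between two factors $F$. Since $F$ commutes with $D_0$, that term can be computed from $F\hat DF$ on the range of $F$, where the first estimate applies. Hence
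$$\|p(\hat D)\|\le C^{l+1}\Big(1+\frac{N^2}{\xi_+-\xi_-}\Big)\frac1{T_N(\chi)} .$$

Put $\hat\alpha=\hat u^*\hat v^{(0)}$. The vector $p(\hat Q)\hat v^{(0)}(p(\hat\lambda)\hat\alpha)^{-1}$ belongs to $\mathcal W$. By (1), it differs from $\hat u$ by
$$\hat U\,p(\hat D)\,\Pi\,\hat U^*\hat v^{(0)}\,(p(\hat\lambda)\hat\alpha)^{-1}.$$
We have $\|p(\hat\lambda)^{-1}\|\le Cm$ and $\|\hat\alpha^{-1}\|\le C\|\hat v^{(0)}\|/\omega^2$. This proves $d\le\Theta$. The error bounds follow from Theorem 1(i) and $d_0\le d$. ∎

Suppose that $\hat\lambda$ is strictly dominant, using (2) if it is multiple. Let $q\in(0,1)$ bound $|\mu_j|/\mu$ for the other eigenvalues. Taking $l=0$ and $[\xi_-,\xi_+]=[-q\mu,q\mu]$ bounds the eigenvector error by
$$\Big(\frac{q}{1+\sqrt{1-q^2}}\Big)^m$$
and the eigenvalue error by its square, up to factors polynomial in $m$. The corresponding rates for the power method and for ADCAM-PM are generically $q^m$ and $q^{2m}$, with $q=|\mu_2/\mu_1|$. The algorithm uses neither $l$ nor the interval, so the bound holds for all admissible choices at once.

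## 6 Conclusions

Aitken extrapolation of the dual quaternion power method generically improves only the polynomial factor in the error. SE-PM uses the same products to improve the linear rate, generically from $|\mu_2/\mu_1|$ to $|\mu_4/\mu_1|$ for the eigenvector and from the square of the former to the square of the latter for the eigenvalue. Longer windows give the rates of Theorems 2 and 3.

When the largest standard eigenvalue is simple and $d_0$ is small, no rule can improve on the spectral version of SE-PM by more than a constant factor in the local minimax sense. We have not optimized the dependence of that constant on the gap, and we have not analyzed rounding errors. Power iterates form an ill-conditioned basis, so a floating-point implementation will need a better one. Theorem 1 holds for any generating set of $\mathcal W$.
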